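# Mamba Needs a Nearly Quadratic State to Escape the Generative Exponent In-Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Mamba can learn polynomial single-index models in-context by extracting the hidden direction from the prompt. Polynomial links have generative exponent at most two. For a larger exponent $k$, about $d^{k/2}$ examples are believed to be necessary in dimension $d$, but the evidence comes from statistical queries and low-degree polynomials, and neither framework contains recurrent networks. We prove an unconditional bound. For every noisy single-index model with $k\ge 20$, a recurrent model that makes $p$ passes with $S$ bits of state, where $pS\le d^{2-\varepsilon}$, learns nothing from $d^{k/2-2}$ examples. Its update maps are arbitrary. In contrast, $O(d^2\log d)$ bits and $O(d)$ examples suffice. The memory exponent $2$ is therefore sharp, and the sample exponent is optimal up to an additive $2$. The proof shows that everything a subquadratic state knows about the task can be expressed through fewer than $d$ nearly orthogonal examples, some real and some virtual.

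## 1 Introduction

Mamba (Gu and Dao, 2024) summarizes a prompt in a state of fixed size, whereas a Transformer keeps every token. Oh, Huang and Suzuki (2025) showed that such a state is enough for *test-time feature learning*. A pretrained Mamba recovers the direction $\beta$ of a target $y\approx g_*(\langle\beta,x\rangle)$ from context examples, at a rate set by the generative exponent of $g_*$.

Their links are polynomials, whose generative exponent is one or two. General links can have any exponent $k$. For these, $O(d)$ examples determine $\beta$, yet the known efficient methods use about $d^{k/2}$ (Damian et al., 2024). Matching lower bounds hold for statistical query (SQ) algorithms and low-degree polynomials. A deep gated recurrence is neither, since it reacts to individual examples and can store some of them.

Memory lower bounds do apply to recurrences, but the known ones fade as the state grows. At $d^{2-\varepsilon}$ bits, the recent one-pass bound of Pensia et al. (2027) gives $d^{\varepsilon k/4}$ examples. This leaves room for a smooth trade-off in which enlarging the state steadily shortens the required prompt. We are led to the following question:

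> *Can a larger state, more layers, or repeated reading of the prompt free a recurrent model from the generative exponent?*

### 1.1 Summary of Contributions

- We show that they cannot until the product of passes and state size is nearly $d^2$ (Theorem 3.2). For $k\ge20$ and $pS\le d^{2-\varepsilon}$, detection, feature recovery and prediction all fail with $d^{k/2-2}$ examples. For $5\le k<20$, the same holds when $pS\le d^{2-4/k-\varepsilon}$.
- Together with a simple upper bound (Proposition 3.3), this gives a discontinuity. For $k\geq 20$, the sample exponent drops from at least $k/2-2$ to $1$ as the memory exponent crosses $2$.
- We describe what the state does know. The posterior of $\beta$ is close to a mixture of products of at most $d^{1-\Omega(1)}$ ridge functions with nearly orthogonal directions (Proposition 4.1).

### 1.2 Related Works

**Theory of In-Context Learning.** Upper bounds for single-index tasks are known for linear Transformers (Oko et al., 2024), softmax Transformers (Nishikawa et al., 2025) and Mamba (Oh et al., 2025). Lower bounds on state size have mostly concerned copying and retrieval (Jelassi et al., 2024; Arda et al., 2026).

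**Learning Single-Index Models.** Damian et al. (2024) introduced the generative exponent and proved the SQ and low-degree bounds. Reusing data can make gradient descent much more efficient (Lee et al., 2024), which is one reason to allow several passes. Barzilai and Shamir (2026) explain why SQ bounds need not apply to SGD and analyze SGD directly.

**Memory–Sample Trade-offs.** Quadratic memory bounds originate with parity learning (Raz, 2016, 2017; Garg et al., 2018) and have been extended to several passes (Garg et al., 2019; Lyu et al., 2023; arXiv:2612.46031). Two works are closest to ours. Dudeja and Hsu (2024) prove multi-pass bounds for hidden-direction problems whose signal strength is polynomially small, so that storing $d$ examples does not help. Pensia et al. (2027) handle constant signal strength. For non-Gaussian component analysis with $k-1$ matched moments, $k$ even, and a smoothing condition, they show that one pass requires $N=\tilde\Omega((d^2/S)^{k/4})$ examples.

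We borrow several ideas. Replacing a memory state by a structured object goes back to Raz (2016) and to presampling (Unruh, 2007). Capping the likelihood is used by Raz (2017) and Pensia et al. (2027). Running the passes side by side appears in Garg et al. (2019). Lemma A.1 is an operator-norm relative of the Gaussian moment bounds of Taqqu (1977), and Lemma B.1 uses the connection between concentration and couplings (Marton, 1986).

## 2 Problem Setting

**Notation.** We write $\pi$ for the uniform distribution on the unit sphere of $\mathbb R^d$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. Asymptotic notation refers to $d\to\infty$.

### 2.1 Data Distribution for In-Context Learning

**Definition 2.1 (Gaussian Single-Index Model).** A *link* is a Markov kernel $\mathsf P(dy\mid w)$. For a unit vector $\beta$, an example $z=(x,y)\sim P_\beta$ has $x\sim\mathcal N(0,I_d)$ and $y\sim\mathsf P(\cdot\mid\langle\beta,x\rangle)$. A *prompt* is generated by drawing $\beta\sim\pi$ and then independent examples $z_1,\dots,z_N\sim P_\beta$. A *null prompt* uses $P_0=\mathcal N(0,I_d)\otimes\mathsf P_y$ instead, where $\mathsf P_y$ is the marginal law of the label.

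**Assumption 2.2 (Label Noise).** We have $\mathsf P(dy\mid w)=L(w,y)\,\mathsf P_y(dy)$ with $1/B\le L\le B$ for some $B=d^{o(1)}$.

This covers classification with random label noise. It also covers $y=g_*(w)+\xi$ with bounded $g_*$ and Gaussian noise $\xi$. Indeed, clipping $y$ at $\pm(\log d)^{2/3}$ gives $B=d^{o(1)}$, and with probability $1-o(1)$ it changes no label in a prompt of polynomial length.

We set $\chi=L-1$, $L_\beta(z)=L(\langle\beta,x\rangle,y)$ and $\chi_\beta=L_\beta-1$.

### 2.2 Prediction Model Architecture

**Definition 2.3 (Recurrent Model).** A *$(p,S)$-recurrent model* has states $M_{a,j}\in\{0,1\}^S$ for passes $a\le p$ and positions $0\le j\le N$. They satisfy
$$M_{a,j}=\Phi_{a,j}(M_{1,j-1},\dots,M_{a,j-1},z_j),\qquad M_{a+1,0}=M_{a,N},$$
with $M_{1,0}$ fixed. The output is a function of $M_{p,N}$. All maps are arbitrary measurable functions and may share a random seed. For prediction, the query input is appended as token $N+1$.

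A Mamba network of any depth, with finite-precision states, is a $(1,S)$-recurrent model. Here $S$ counts the bits in all its recurrent states and convolution buffers. Its embeddings, gates, MLPs and pretraining are unrestricted. Taking $p>1$ covers repeated prompts, looped models, and $p$ epochs of fixed-order SGD whose parameters and optimizer state fit in $S$ bits.

**Remark 2.4.** If $\beta$ lies in a known $r$-dimensional subspace, as after pretraining in Oh et al. (2025), our results apply with $r$ in place of $d$. The remaining coordinates can be generated from the seed.

## 3 Subquadratic States Cannot Escape the Generative Exponent

### 3.1 Preliminaries

A function of a standard Gaussian variable has *rank at least $m$* if it is orthogonal to all polynomials of degree less than $m$, including constants.

**Definition 3.1 (Damian et al., 2024).** The *generative exponent* of a link is the least $m\ge1$ for which $\mathbb E[\mathrm{He}_m(w)\mid y]$ is not almost surely zero.

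Thus the exponent is at least $k$ exactly when $\chi(\cdot,y)$ has rank at least $k$ for almost every $y$. Processing the label cannot lower the exponent. Damian et al. (2024) show that every exponent occurs for smooth bounded links with Gaussian noise.

### 3.2 Main Result

**Theorem 3.2.** Fix $k\ge5$ and $\varepsilon\in(0,1)$. Let $s_*=d^2$ if $k\ge20$, and $s_*=d^{2-4/k}$ otherwise. Suppose that the link satisfies Assumption 2.2, that its generative exponent is at least $k$, and that
$$d\le pS\le s_*\,d^{-\varepsilon},\qquad N\le \frac{d^{k/2-\varepsilon}}{pS}.$$
Then the following hold uniformly over all $(p,S)$-recurrent models.

1. **Detection.** The laws of the final state on a prompt and on a null prompt are at total variation distance $o(1)$.
2. **Feature learning.** Any unit-vector output $\hat\beta$ satisfies $|\langle\hat\beta,\beta\rangle|\le d^{-1/2+o(1)}$ with probability $1-o(1)$.
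3. **Prediction.** For any loss with values in $[0,1]$, the test error is at least that of the best constant prediction, minus $o(1)$.

The state can always be padded. Hence the conclusions hold whenever $pS\le s_*d^{-\varepsilon}$ and $N\le d^{k/2-2}$.

The next statement is the information-theoretic upper bound of Damian et al. (2024), with a count of bits.

**Proposition 3.3.** Fix a link with finite generative exponent and $\eta>0$. There is a one-pass model with $S=O(d^2\log d)$ that achieves $|\langle\hat\beta,\beta\rangle|\ge1-\eta$ with probability $1-\eta$ from $N=O(d)$ examples.

**Table 1.** Lower bounds for hidden-direction problems of exponent $k$, up to lower-order factors.

| | Algorithms covered | Signal strength | Examples needed |
|---|---|---|---|
| Damian et al. (2024) | SQ, low-degree | constant | $d^{k/2}$ |
| Dudeja and Hsu (2024) | $p$ passes, $S$ bits | $\lambda=1/\mathrm{poly}(d)$ | $d^{\lceil (k+1)/2\rceil}/(\lambda^2pS)$ |
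| Pensia et al. (2027) | one pass, $S=d^{2-\varepsilon}$ | constant | $d^{\varepsilon k/4}$ |
| **This work** ($k\ge20$) | $p$ passes, $pS\le d^{2-\varepsilon}$ | constant | $d^{k/2-2}$ |

**A Threshold in State Size.** Estimators that hold $O(d)$ real numbers succeed with $\tilde O(d^{k/2})$ examples (Damian et al., 2023, 2024). Enlarging the state to $d^{2-\varepsilon}$ bits therefore saves at most a factor $\tilde O(d^2)$, however large $k$ is. For $k=100$, a state of $d^{1.99}$ bits needs more than $d^{48}$ examples, while a state of $O(d^2\log d)$ bits needs $O(d)$.

**Comparison with Attention.** A cache of $O(d)$ tokens lies above the threshold, so only computation can prevent a model with such a cache from learning. For a subquadratic recurrent state, the obstruction is information-theoretic.

**Other Hidden-Direction Problems.** The proof uses only the rank and the two-sided bound on $L$. Parts 1 and 2 thus also hold without labels. This is non-Gaussian component analysis with a hidden law that matches $k-1$ Gaussian moments and has density ratio in $[1/B,B]$.

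## 4 Proof Overview

The theorem follows from a description of the posterior, stated formally as Proposition D.1.

**Proposition 4.1 (Informal).** The posterior density of $\beta$ given the final state is close to a mixture of functions
$$W(\beta)=\prod_{j\le n}\big(1+\psi_j(\langle\beta,v_j\rangle)\big),$$
where $n\le d^{1-\varepsilon/4}$, each $\psi_j$ is bounded and has rank at least $k$, and the $v_j$ are nearly orthogonal.

Each such $W$ integrates to $1+o(1)$ and is subgaussian in every direction (Appendix A). It therefore gives no test and no estimate of $\beta$.

### 4.1 Replacing the State by Records

We run the model on a null prompt and move backward from its final state. At position $j$ we consider the density $q$ of $z_j$ given the preceding state, the final state, and what has been recorded so far. The value $\log q(z_j)$ measures how much of this example is remembered.

If very little is remembered, the factor $L_\beta(z_j)$ averages to almost exactly one for most $\beta$. If nearly $d$ bits are remembered, we record the example and keep its factor. Label noise lets us skip a fraction of these records without bias. Each skipped example uses up part of the information in the final state, which bounds the number of records (Appendix C).

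### 4.2 Virtual Records for Partially Remembered Examples

The main difficulty is that the model may remember $\phi^2d$ bits about each of far more than $d$ examples, with $\phi$ small. These examples cannot be ignored. Nor can they all be recorded, since together they would determine $\beta$.

We couple such an input to a uniformly random direction, its *twin*, at an angle $O(\phi)$. We then expand the likelihood along the great circle from the twin to the input. Terms of order at most eight are small, because the twin is uniform and $\chi$ has high rank. The remaining terms can be read off from points further along the circle, with coefficients $O(\phi^6)$. So it suffices to record one of these *virtual* examples with probability about $\phi^6$ (Appendix B). This is much less than the fraction $\phi^2$ of an example that the model had to store.

### 4.3 Comparing the Likelihoods

The small errors at position $j$ are weighted by the likelihood of the earlier examples. We cap that likelihood by its own record representation, so every error is measured against a product of few records. A second sweep shows that the capped likelihood still has total mass $1-o(1)$. The true likelihood has mass one and dominates it, so the two are close (Appendix D).

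## 5 Conclusion

For large generative exponents, no recurrent model with subquadratic total memory improves the known sample exponent $k/2$ by more than two. Once the state can hold $O(d)$ examples, the dependence on $k$ disappears from the exponent.

The result has three limitations. First, a factor $d^2$ separates the lower and upper sample bounds, and we do not determine the truth within it. Second, the full memory range is proved only for $k\ge20$, and the theorem says nothing for $k=3,4$. Third, the proof needs label noise and passes in a fixed order. Noiseless links, reshuffled passes and bidirectional models are not covered.

## Appendix A. Proof Preliminaries

**Notation.** Decreasing $\varepsilon$ only strengthens the theorem, so we assume $\varepsilon\le1/5$. Constants $C,c>0$ depend only on $k$ and $\varepsilon$, and $d$ is large. Let $\ell=\log^2d$. We write $a\lesssim b$ for $a\le(B\ell)^Cb$; the hidden factor is $d^{o(1)}$. A quantity is *negligible* if it is uniformly $d^{-\omega(1)}$. We write $\mathbb E_0$ for the expectation over one example from $P_0$.

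If $k\ge20$, let $\kappa_0=d^{3/4}$ and $i_*=\lfloor(1/4-\varepsilon/2)\log_2d\rfloor$. Otherwise let $\kappa_0=d^{1-4/k}$ and $i_*=0$. Set
$$\kappa_i=2^i\kappa_0,\qquad \kappa=\kappa_{i_*},\qquad \phi_i=\sqrt{\kappa_i/d},\qquad s=2pS,$$
$$\varrho=\frac1{2B},\qquad H=\frac{d^{\varepsilon/8}s}{\kappa},\qquad \delta=\frac{d^{-\varepsilon/8}}{H}.$$
In both cases,
$$d^{1/5}\le\kappa_0\le\kappa\le d^{1-\varepsilon/2},\qquad H\le d^{1-\varepsilon/4},\qquad (\kappa_0/d)^{k/4}\le\kappa_0/s_*. \tag{1}$$

### A.1 Gaussian Integrals

Let $\gamma_\Sigma$ be the centered Gaussian density with covariance $\Sigma$, continued analytically to complex symmetric $\Sigma$.

**Lemma A.1.** Let $\psi_1,\dots,\psi_a$ have rank at least $m$. Let $E$ be a complex symmetric $a\times a$ matrix and $v\in\mathbb R^a$. If $r_j\ge1$ and $\max_jr_j^2\|E\|\le1/8$, then
$$\Big|\int\prod_j\psi_j(w_j)\,\gamma_{I+E}(w-v)\,dw\Big|\le C^a\exp\Big(C\sum_jr_j^2v_j^2\Big)\prod_jr_j^{-m}\|\psi_j\|_2 .$$

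*Proof.* For $t\in\mathbb C^a$ with $|t_j|\le r_j$, let $T=\mathrm{diag}(t)$. Let $G(t)$ be the integral with $(E,v)$ replaced by $(TET,Tv)$. Since $\|(I+TET)^{-1}-I\|\le1/7$,
$$\frac{|\gamma_{I+TET}(w-Tv)|^2}{\gamma_I(w)}\le C^a\exp\big(-|w|^2/4+C|Tv|^2\big).$$
Hence $G$ is holomorphic, and Cauchy–Schwarz gives $|G(t)|\le C^ae^{C|Tv|^2}\prod_j\|\psi_j\|_2$.

The Fourier transform of $\gamma_{I+TET}(\cdot-Tv)$ is $e^{-|\xi|^2/2}$ times an entire function of $(t_j\xi_j)_j$. So its $t^\alpha$ Taylor coefficient is a multiple of $\partial^\alpha\gamma_I$. This integrates to zero against $\prod_j\psi_j$ unless every $\alpha_j\ge m$. Apply the maximum principle to $G(t)/\prod_jt_j^m$ at $t=(1,\dots,1)$. ∎

### A.2 Diffuse Measures

Let $K=B\ell^2$. A probability measure $\nu$ on the sphere is *diffuse* if $\mathbb E_\nu\exp(d\langle v,\beta\rangle^2/K)\le2$ for every unit vector $v$.

**Lemma A.2.** Let $\nu$ be diffuse. Let $\psi$ have rank at least $m\le C$ and satisfy $|\psi(w)|\le CB(1+|w|)^C$. Then $F(x)=\mathbb E_\nu\psi(\langle\beta,x\rangle)$ satisfies
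$$\|F\|_{L^r(\mathcal N(0,I_d))}\lesssim(r/d)^{m/4}\qquad\text{for }2\le r\le d^{1-\varepsilon/4}.$$

*Proof.* We may round $r$ up to an even integer. Draw $\beta_1,\dots,\beta_r$ independently from $\nu$, and let $I+E$ be their Gram matrix. We claim that
$$\mathbb P(\|E\|>u)\le2\cdot9^r\exp(-cdu^2/K^2)\qquad(0<u\le1). \tag{2}$$
Multiplying the $\beta_j$ by random signs preserves $\|E\|$, so for this claim we may assume they are symmetric. For a unit vector $a$, the form $a^\top Ea$ is the average over $A\subseteq[r]$ of $4\langle V,V'\rangle$, where $V=\sum_{j\in A}a_j\beta_j$ and $V'=\sum_{j\notin A}a_j\beta_j$. These vectors are independent, and their Laplace transforms are at most that of $\mathcal N(0,(CK/d)I_d)$. Replacing them by such Gaussians one at a time gives
$$\mathbb Ee^{t\langle V,V'\rangle}\le e^{CK^2t^2/d}\qquad(|t|\le cd/K).$$
Jensen's inequality, a Chernoff bound and a $1/4$-net prove (2).

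Now $\mathbb EF^r=\mathbb E\prod_j\psi(\langle\beta_j,x\rangle)$. When $\|E\|\le1/8$, Lemma A.1 bounds the expectation over $x$ by $(CB)^r(8\|E\|)^{mr/2}$. By (2), this event contributes at most $(CB)^r(CK^2r/d)^{mr/4}$. The complement has probability at most $\exp(-d^{1-o(1)})$. On it, Hölder's inequality bounds the expectation over $x$ by $(CBr)^{Cr}$, so it contributes at most $d^{-mr}$. ∎

We use moment bounds through the following inequality. If $0\le h\le e^b$, then
$$\mathbb E_0[h|F|]\le e\|F\|_r\,\big(\mathbb E_0h+e^{b-r}\big). \tag{3}$$
It follows from $|F|\le u+u(|F|/u)^r$ with $u=e\|F\|_r$.

### A.3 Products of Ridge Functions

**Lemma A.3.** Let $n\le3H$. Let $\psi_1,\dots,\psi_n$ have rank at least $k$ and values in $[-1,2B]$. For $v_1,\dots,v_n\in\mathbb R^d$, put $E_A=(\langle v_j,v_{j'}\rangle/d)_{j,j'\in A}-I$, and suppose that
$$\|E_A\|^{k/2}\lesssim|A|/d\qquad\text{for all }A\subseteq[n]. \tag{4}$$
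Then $W(\beta)=\prod_j(1+\psi_j(\langle\beta,v_j\rangle))$ satisfies
$$\int W\,d\pi=1+o(1),\qquad \int W e^{\sqrt d\langle\xi,\beta\rangle}\,d\pi\le Ce^{CB|\xi|^2}\quad(\xi\in\mathbb R^d).$$
In particular, the normalized restriction of $W\pi$ to any set of $W\pi$-mass at least $e^{-\ell}$ is diffuse.

*Proof.* Let $\Sigma=I+E_{[n]}$, so that $\|\Sigma-I\|=o(1)$. For $u\in\mathbb R$ and $m\in\mathbb R^n$, define
$$Z(u,m)=\int\prod_j(1+\psi_j(w_j))\,\gamma_{\Sigma/(1+\mathrm iu)}(w-m)\,dw.$$
Let $|u|\le1/10$ and expand the product over subsets $A$. Apply Lemma A.1 to the term of $A$, with
$$r^{-2}=8(\|E_A\|+|u|),\qquad r_j=\max\{1,\min\{r,1/|m_j|\}\}.$$
Then $r_j^2m_j^2\le1+m_j^2$ and $r_j^{-k}\le r^{-k}+m_j^2$. By (4), a term with $|A|=a$ is at most
$$e^{C|m|^2}\prod_{j\in A}CB\big(d^{o(1)}a/d+u^2+m_j^2\big).$$
Put $\eta=d^{o(1)}n/d=o(1)$ and $\zeta=CB(nu^2+|m|^2)$. Over all $A$ of size $a$, these products sum to at most
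$$\frac{(\eta a+\zeta)^a}{a!}\le(2e\eta)^a+\frac{(2\zeta)^a}{a!}.$$
Summing over $a\ge1$ gives
$$|Z(u,m)-1|\le e^{C|m|^2}\big(o(1)+e^{2\zeta}-1\big). \tag{5}$$

We now pass to the sphere. Let $h_a$ be the $\chi^2_a$ density. For $a\le d/2$, the first $a$ coordinates of $\sqrt d\beta$ have density $\gamma_I(w)h_{d-a}(d-|w|^2)/h_d(d)$. By Fourier inversion of $h_{d-a}$, this equals
$$\int\omega(u)\,\gamma_{I/(1+\mathrm iu)}(w)\,du,\qquad \omega(u)\propto e^{\mathrm iud/2}(1+\mathrm iu)^{-d/2}.$$
Here $\int\omega=1$ and $|\omega(u)|\le C\sqrt d(1+u^2)^{-d/4}$. Also $|\gamma_{I/(1+\mathrm iu)}|=(1+u^2)^{a/4}\gamma_I$.

It follows that $\int W\,d\pi-1=\int\omega(u)(Z(u,0)-1)\,du$. The range $|u|\le1/10$ contributes $o(1)$ by (5), since $Bn=o(d)$. The rest is negligible, since $|Z(u,0)|\le(3B)^n(1+u^2)^{n/4}$.

The same formula shows that the density of $n+1$ coordinates is at most $C\gamma_I$. As $W\ge0$, the Laplace transform is at most $Ce^{|\xi|^2/2}Z(0,m)$ with $m_j=\langle v_j,\xi\rangle/\sqrt d$. Since $|m|^2\le2|\xi|^2$, (5) gives the stated bound.

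Finally, under a restriction of mass at least $e^{-\ell}$, the variable $\sqrt d|\langle v,\beta\rangle|$ exceeds $t$ with probability at most $Ce^{\ell-ct^2/B}$. Such a measure is diffuse. ∎

## Appendix B. The Recording Rule for One Example

Fix a bounded probability density $q$ with respect to $P_0$, and draw $z\sim Q=qP_0$. Set
$$D=\mathbb E_0[q\log q-q+1],\qquad \sigma=\min\Big\{1,\ \frac D\kappa+\frac{s}{\kappa N}\Big\}.$$
The integrand of $D$ is nonnegative, and it is at least $\frac12q\log q$ when $q\ge e^2$. Hence
$$\mathbb E_Q\big[\log q\cdot\mathbf 1\{q\ge e^2\}\big]\le2D. \tag{6}$$
We divide examples into classes and give each a selection probability $\tau(z)$.

| Class | Condition | $\tau(z)$ |
|---|---|---|
| light | $\log q\le\kappa_0$ | $\sigma$ |
| level $i$, for $0\le i<i_*$ | $\kappa_i<\log q\le\kappa_{i+1}$ | $\max\{\sigma,\kappa_i/\kappa\}$ |
| heavy | $\log q>\kappa$ | $1$ |

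Levels exist only when $k\ge20$. We say that $x$ has *typical norm* if $\big||x|^2-d\big|\le\ell\sqrt d$. We call $q$ *regular* if the norm is typical with $Q$-probability at least $1-e^{-\ell}$.

### B.1 Twins and Extrapolation

**Lemma B.1.** One can draw a unit vector $g$, the *twin* of $z$, with the following properties.

1. Given the class of $z$, $|x|$ and $y$, the vector $g$ is uniform.
2. Given $z$, its density with respect to $\pi$ is at most $(Cd)^d$.
3. It has negligible probability that $z$ is at some level $i$ and the angle between $x$ and $g$ exceeds $C_0\phi_i$. Here $C_0$ is an absolute constant.

*Proof.* For light or heavy $z$, draw $g$ independently. For level $i$, let $m(|x|,y)=\mathbb E_0[q\mathbf 1_{\text{level }i}\mid |x|,y]$. The event that $z$ is at level $i$ and $m<e^{-\kappa_i}$ has $Q$-probability at most $e^{-\kappa_i}$. On it we also draw $g$ independently.

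Otherwise, the conditional law $\nu$ of $x/|x|$ has density at most $e^{3\kappa_i}$ with respect to $\pi$. If $\nu(A)\ge e^{-\kappa_i}$, then $\pi(A)\ge e^{-4\kappa_i}$. By concentration on the sphere, the closed $C\phi_i$-neighborhood $A^+$ then has $\pi(A^+)\ge1-e^{-\kappa_i}$. Thus $\nu(A)\le\pi(A^+)+e^{-\kappa_i}$ for all closed $A$. By Strassen (1965), this inequality yields a coupling of $\nu$ and $\pi$ in which the angle exceeds $C\phi_i$ with probability at most $e^{-\kappa_i}$. After doubling $C$, the coupling can be taken optimal for a continuous cost and hence chosen measurably (Villani, 2009, Corollary 5.22).

Finally, move $g$ to a uniform point of the cap of radius $1/d$ around it. This preserves uniformity and gives property 2. ∎

Call $(z,g)$ *usable* if $z$ is at some level $i$, the norm of $x$ is typical, and the angle lies in $(0,C_0\phi_i]$. Let $J=\max\{k,\lceil16/\varepsilon\rceil\}$.

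**Lemma B.2.** A usable pair at level $i$ determines vectors $v_0,\dots,v_{2J}$ and numbers $a_l$ with $|a_l|\le C\phi_i^6$, such that every polynomial $P$ of degree at most $J$ satisfies
$$\Big|P(x)-\sum_la_lP(v_l)\Big|\le C\kappa_i^4\sum_{m\le8}\big\|\nabla^mP(|x|g)\big\|_F. \tag{7}$$
Moreover, $|v_l|=|x|$ and $|v_l-x|\le C\phi_i^{1/3}\sqrt d$. Each $v_l$ is a linear combination of $x$ and $\sqrt d\,g$ with coefficients at most $C\phi_i^{-2/3}$ in absolute value.

*Proof.* Parametrize the circle through $|x|g$ and $x$ by
$$x(t)=|x|\,\frac{(1-t^2)g+2t\,g^\perp}{1+t^2},\qquad x(t_*)=x,\qquad 0<t_*\le C\phi_i,$$
where $g^\perp$ is a unit vector orthogonal to $g$. Let $t_l=l\,t_*\phi_i^{-2/3}$ and $v_l=x(t_l)$. Solving $x(t_*)=x$ for $g^\perp$ gives the claims about $v_l$.

The function $\Pi(t)=(1+t^2)^JP(x(t))=\sum_m\Pi_mt^m$ is a polynomial of degree at most $2J$. For $m\le8$, the chain rule and $t_*|x|\le C\sqrt{\kappa_i}$ bound $|\Pi_m|t_*^m$ by the right side of (7). For $m\ge9$, Lagrange interpolation gives
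$$\Pi_mt_*^m=\phi_i^{2m/3}\sum_l\alpha_{ml}\,\Pi(t_l),$$
with coefficients $\alpha_{ml}$ that depend only on $J$. Take
$$a_l=\frac{(1+t_l^2)^J}{(1+t_*^2)^J}\sum_{m\ge9}\alpha_{ml}\,\phi_i^{2m/3}.\qquad∎$$

Let $\chi^{\le J}(\cdot,y)$ be the Hermite expansion of $\chi(\cdot,y)$ up to degree $J$. We need a bounded version of it. Set it to zero outside $|w|\le\sqrt K\ell$. Then add a polynomial of degree less than $k$, restricted to $[-1,1]$, that restores rank at least $k$. This correction is negligible. The result $\bar\chi$ is bounded by some $\bar B\lesssim1$. For diffuse $\nu$ and $|v|\le2\sqrt d$, the subgaussian tail shows that
$$\mathbb E_\nu\big|(\bar\chi-\chi^{\le J})(\langle\beta,v\rangle,y)\big|\ \text{ is negligible.} \tag{8}$$

### B.2 The Rule and Its Bias

The rule produces at most one *record* and a *weight* $w(\beta)$. Draw the twin, and select $z$ with probability $\tau(z)$.

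- If $z$ is selected, then with probability $1-\varrho$ make a **real record** $z$. Its weight is $1+\chi_\beta(z)/(1-\varrho)$.
- If $z$ is not selected and $(z,g)$ is usable at level $i$, choose at most one index, taking $l$ with probability $2\bar B|a_l|$. Make a **virtual record** $(z,g,i,l)$. Its weight is $1+\operatorname{sign}(a_l)\,\bar\chi(\langle\beta,v_l\rangle,y)/(2\bar B)$.
- If no record is made, the weight is $1$.

Every record has weight $1+\psi(\langle\beta,v\rangle)$ with $\psi$ as in Lemma A.3. We call $v$ its *direction*. Given $z$, a real record has probability $p_{\rm re}=(1-\varrho)\tau$. A virtual record at level $i$ has probability $p_{\rm vi}\lesssim\phi_i^6$. The bias of the rule is
$$R_q(\beta)=\mathbb E_QL_\beta-\mathbb Ew(\beta)=\mathbb E\Big[(1-\tau)\Big(\chi_\beta(z)-\mathbf 1_{\rm usable}\sum_la_l\,\bar\chi(\langle\beta,v_l\rangle,y)\Big)\Big].$$

**Lemma B.3.** If $q$ is regular and $\nu$ is diffuse, then $|\mathbb E_\nu R_q|\le\delta\varrho\sigma$.

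*Proof.* If $\sigma=1$, then $R_q=0$, so assume $\sigma<1$. Let $F=\mathbb E_\nu\chi_\beta$, and note that $\mathbb E_0F=0$. We apply Lemma A.2 for each fixed $y$. Heavy examples contribute nothing.

*Light examples* contribute $(1-\sigma)\mathbb E_0[(q\mathbf 1_{\rm light}-1)F]$. The function $q\mathbf 1\{q\le e^2\}-1$ has square at most $C(q\log q-q+1)$. By Cauchy–Schwarz, its contribution is $\lesssim\sqrt D\,d^{-k/4}$.

For each integer $2\le b\le\kappa_0$, let $h_b$ be the restriction of $q$ to light examples with $b<\log q\le b+1$. Apply (3) with $r=b+\ell$. By (1),
$$\mathbb E_0[h_b|F|]\lesssim(b/d)^{k/4}(\mathbb E_0h_b+e^{-\ell})\le(b/s_*)(\mathbb E_0h_b+e^{-\ell}).$$
By (6), these terms sum to $\lesssim D/s_*$, up to a negligible error.

*Level $i$.* Let $m_i$ be its $Q$-mass. Unusable pairs have negligible probability, by regularity and Lemma B.1. Let $P(x)=\mathbb E_\nu\chi^{\le J}(\langle\beta,x\rangle,y)$, which is the projection of $F(\cdot,y)$ onto degrees at most $J$.

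Lemma A.2 with rank $J+1$, and (3) with $r=2\kappa$, show that replacing $F$ by $P$ costs
$$\lesssim m_i(\kappa/d)^{J/4}\le m_id^{-2},$$
up to a negligible error. By (8), replacing $\bar\chi$ by $\chi^{\le J}$ has negligible cost. What remains is the left side of (7).

To bound the right side of (7), note that $t\mapsto\mathbb E_{g\sim\pi}\|\nabla^mP(\sqrt t\,g)\|_F^2$ is a polynomial of degree at most $J$, nonnegative for $t\ge0$. Its values on $|t-d|\le\ell\sqrt d$ are at most $C\ell^J$ times its average on $|t-d|\le\sqrt d$. That average is at most
$$C\,\mathbb E_{x\sim\mathcal N(0,I_d)}\|\nabla^mP(x)\|_F^2\le C\|P\|_2^2\lesssim d^{-k/2}.$$
By property 1 of the twin, this part therefore contributes $\lesssim m_i\kappa_i^4d^{-k/4}\le m_i\kappa_id^{-2}$. Here we used $k\ge20$. By (6), all levels together contribute $\lesssim D/s_*$, up to a negligible error.

The hypotheses of Theorem 3.2 give $d^{-k/4}\le Cd^{-\varepsilon/2}(sN)^{-1/2}$ and $1/s_*\le2d^{-\varepsilon}/s$. Therefore
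$$|\mathbb E_\nu R_q|\lesssim d^{-\varepsilon/2}\Big(\frac Ds+\frac1N\Big)=d^{-\varepsilon/2}\,\frac{\kappa\sigma}s=d^{-\varepsilon/4}\delta\sigma.$$
This is at most $\delta\varrho\sigma$ for large $d$, including the hidden factor. ∎

## Appendix C. Backward Sweeps

From now on the prompt is null unless stated otherwise. We fix the seed of the model, since all our bounds are uniform in it.

### C.1 Definition of the Sweeps

Let $u=(M_{1,N},\dots,M_{p,N})$ and $c_j=(u,M_{1,j},\dots,M_{p,j})$. Each $c_j$ takes at most $e^s$ values.

Any guess for $u$ specifies the initial states of all passes, and hence a starting value $c_0$. Running the passes side by side gives a recursion $c_j=T_j(c_{j-1},z_j)$. Say that the run *accepts* if its final states equal the guess. This depends only on $c_N$. By induction on the passes, exactly one guess is accepted, namely the true one.

The law of $(c_0,z_1,\dots,z_N)$ therefore has density $\mathbf 1\{\text{accept}\}$ with respect to counting measure times $P_0^{\otimes N}$. This gives the **Markov property**: given $c_j$, the past $(c_0,z_{\le j})$ is independent of $z_{>j}$.

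For each $t\le N$ we define *sweep $t$*, using fresh randomness. Start from $U_t=(c_t,\varnothing)$. For $j=t,\dots,1$:

1. Let $q_j$ be the density of $z_j$ given $(c_{j-1},U_j)$.
2. Apply the rule of Appendix B, with $q=q_j$, to the actual example $z_j$.
3. Obtain $U_{j-1}$ from $U_j$ by adding the record, if any, with its position $j$.

We write $U_j^t$ when the sweep must be named, and $|U_j|$ for the number of records. Note that $U_j$ is a function of $c_j$, $z_{>j}$ and the fresh randomness.

We next describe the densities, which also shows inductively that $q_j$ exists. As base measure for $U_j$, use counting measure for $c_t$ and for the set of positions, and $P_0\otimes\upsilon$ for each record. Here $\upsilon$ gives mass one to the tag "real" and spreads mass one uniformly over the tags $(g,i,l)$.

Start the recursion from $c_j=c$ and feed it independent null examples. Let $b_j(c,U)$ be the density of $U_j$ on the event that this run accepts. Then $b_t\le1$. The joint density of $(c_{j-1},z_j,U_j)$ is a function of $c_{j-1}$ times $b_j(T_j(c_{j-1},z_j),U_j)$. Hence
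$$q_j(z)=b_j(T_j(c_{j-1},z),U_j)\,/\,\bar b,\qquad \bar b=\mathbb E_0\,b_j(T_j(c_{j-1},\cdot),U_j).$$
This is bounded, since there are finitely many states. The next density $b_{j-1}(c_{j-1},U_{j-1})$ equals:

- $\bar b\,(1-\mathbb E_Q[p_{\rm re}+p_{\rm vi}])$ if no record is made;
- $\bar b\,q_j(z_j)\,p_{\rm re}(z_j)$ for a real record;
- $\bar b\,q_j(z_j)$ times the density of the tag given $z_j$, for a virtual record.

By Lemma B.1, the density of a virtual tag is at most $e^{d\ell}$.

### C.2 The Number of Records

Call $U_j$ *admissible* if it has at most $H$ records and, for each $i$, at most $d\phi_i^4$ virtual records of level $i$.

**Lemma C.1.** In every sweep, $U_0$ is admissible except with negligible probability.

*Proof.* Let $\lambda=1/(d\ell)$ and $\mu=\varrho\lambda\kappa/12$. Define
$$\Psi_j=b_j(c_j,U_j)^\lambda(1+\mu)^{|U_j|}.$$
Condition on $(c_{j-1},U_j)$, write $q=q_j$, and divide by $\bar b^\lambda(1+\mu)^{|U_j|}$. The expectation of $\Psi_j$ becomes $\mathbb E_0q^{1+\lambda}=1+\Gamma$. Here $\Gamma=\mathbb E_0\varphi(q)$ with
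$$\varphi(q)=q^{1+\lambda}-q-\lambda(q-1)\ge\lambda(q\log q-q+1)\ge0,$$
so $\Gamma\ge\lambda D$. By the three formulas above, the expectation of $\Psi_{j-1}$ becomes at most
$$1-\mathbb E_Qp_{\rm re}+(1+\mu)\,\mathbb E_0[q^{1+\lambda}p_{\rm re}]+C\,\mathbb E_Qp_{\rm vi}.$$
This equals
$$1+(1+\mu)\mathbb E_0[\varphi\,p_{\rm re}]+(1+\mu)\lambda\,\mathbb E_0[(q-1)p_{\rm re}]+\mu\,\mathbb E_Qp_{\rm re}+C\,\mathbb E_Qp_{\rm vi}. \tag{9}$$

We have $(1+\mu)p_{\rm re}\le1-\varrho/2$. By (6), $\mathbb E_Q[\tau-\sigma]\le2D/\kappa$. Consequently
$$\mathbb E_0[(q-1)p_{\rm re}]\le\frac{2D}\kappa,\qquad \mathbb E_Qp_{\rm re}\le\frac{3D}\kappa+\frac s{\kappa N}.$$
Also $\phi_i^6\le d^{-\varepsilon}\kappa_i/d$, so (6) gives $\mathbb E_Qp_{\rm vi}=o(\varrho\lambda D)$. Thus (9) is at most
$$1+(1-\varrho/2)\Gamma+\big(\tfrac14+o(1)\big)\varrho\lambda D+\lambda s/N\le(1+\Gamma)(1+\lambda s/N).$$
Iterating gives $\mathbb E\Psi_0\le e^{\lambda s}$.

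Since $b_0$ is the density of $(c_0,U_0)$,
$$\mathbb E\big[b_0^{-1}(2N)^{-|U_0|}\big]\le e^{2s}\sum_{A\subseteq[N]}N^{-|A|}\le e^{2s+1}.$$
Apply Markov's inequality to both expectations. With probability at least $1-2e^{-\ell}$,
$$|U_0|\,\big(\log(1+\mu)-\lambda\log(2N)\big)\le3\lambda s+2\ell.$$
The left side is at least $\mu|U_0|/2$. As $s\ge d$, we obtain $|U_0|\lesssim s/\kappa$, and so $|U_0|\le H$.

At level $i$ we have $p_{\rm re}\ge d^{\varepsilon/2}\phi_i^2/2$, and hence $p_{\rm vi}\le\phi_i^4p_{\rm re}/4$. Let $n_i$ count the virtual records of level $i$ and $n_{\rm re}$ the real records. Conditional on the whole prompt, $\exp(n_i-\phi_i^4n_{\rm re})$ is then a supermartingale along the sweep. So $n_i\le\phi_i^4n_{\rm re}+\ell$ with probability at least $1-e^{-\ell}$. When $|U_0|\le H$, this is at most $d\phi_i^4$, because $d\phi_i^4\ge\sqrt d$. ∎

### C.3 The Geometry of Records

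Split $[N]$ into at most three fixed intervals. In each interval, take the records made there by the sweep that starts at its right endpoint. A subfamily of these records is *small* if it has at most $3H$ members and at most $3d\phi_i^4$ virtual members of each level $i$.

**Lemma C.2.** There is an integer random variable $X\ge0$, with $\mathbb P(X=m)\le e^{-\ell m}$ for $m\ge1$, that has the following property. For every small subfamily, the product $W$ of its weights satisfies $\int W\,d\pi\le2(3B)^X$. If $X=0$, then $W$ satisfies the hypotheses of Lemma A.3.

*Proof.* **Step 1: comparison with independent vectors.** Fix a set of positions, and at each one choose either $x_j$ or $\sqrt d\,g_j$. Consider the event that all these positions carry records, and that the record is virtual wherever the twin was chosen. We claim that the law of the chosen vectors, restricted to this event, is dominated by the law of independent Gaussian and spherical vectors.

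Let $j$ be the first position at which a twin was chosen, and let $t$ be its sweep. By the Markov property at $j-1$ and at $t$, the example $z_j$ still has density $q_j$ given
$$c_0,\quad z_{<j},\quad U_j^t,\quad z_{>t},\quad\text{and all records at positions after }t.$$
By Lemma B.1, $g_j$ is uniform and independent of these variables. They determine all the other chosen vectors and all the conditions at positions after $j$. So we may drop the conditions at positions up to $j$ and replace $g_j$ by an independent uniform vector. Repeat with the next twin. At the end only inputs $x_j$ remain, and these are independent Gaussians.

**Step 2: removing bad sets.** Let $\Delta(a)=\ell\sqrt{a/d}$. Throughout, Gram matrices are divided by $d$. Call a set of $a\le3H$ records *bad* if, for some choice of vectors as in Step 1, the Gram matrix differs from $I$ by more than $\Delta(a)$.

For independent Gaussian vectors, this difference is at most $C\sqrt{(a+t)/d}$ with probability $1-2e^{-t}$, provided $a+t\le d$ (Vershynin, 2018, Theorem 4.6.1). Normalizing some of the vectors only changes $C$. So independent vectors exceed $\Delta(a)$ with probability at most $e^{-c\ell^2a}$.

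Let $X$ be the largest total size of a collection of disjoint bad sets. By Step 1 and a union bound over positions, partitions and choices,
$$\mathbb P(X=m)\le(2N^2)^me^{-c\ell^2m}\le e^{-\ell m}.$$
Deleting these $X$ records leaves no bad set, and each deleted weight is at most $3B$. It remains to prove (4) for a small family with no bad subset.

**Step 3: directions.** Let $A$ be a set of $a$ records. If none is virtual, then $\|E_A\|\le\Delta(a)$, and (4) holds since $k\ge4$. Otherwise $k\ge20$.

Consider vectors $\alpha_jx_j+\alpha_j'\sqrt d\,g_j$ for $j\in A$, with coefficients bounded by $M$ and with $\alpha'_j=0$ for real records. The off-diagonal part of their Gram matrix has norm at most
$$16M^2\Delta(a). \tag{10}$$
Indeed, it is four times the average over $A'\subseteq A$ of its $A'\times(A\setminus A')$ block. Each block is a sum of four terms, and each term has norm at most $M^2\Delta(a)$ because $A$ is not bad.

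Let $\phi_*=(a/d)^{3/10}$. Write each direction as $v_j=v_j'+v_j''$. Here $v_j''=v_j-x_j$ for virtual records with $\phi_i<\phi_*$, and $v_j''=0$ otherwise. By Lemma B.2 and (10), the Gram matrix of the $v_j'$ differs from $I$ by at most
$$C\phi_*^{-4/3}\Delta(a)\lesssim(a/d)^{1/10}.$$
The Gram matrix of the $v_j''$ of one level $i$ has norm at most
$$C\phi_i^{2/3}+C\phi_i^{-4/3}\Delta(3d\phi_i^4)\lesssim\phi_i^{2/3}.$$
Summing over levels, the matrix with rows $v_j''/\sqrt d$ has norm $\lesssim\phi_*^{1/3}=(a/d)^{1/10}$. Hence $\|E_A\|\lesssim(a/d)^{1/10}$, which gives (4) for $k\ge20$. ∎

## Appendix D. The Likelihood of the Final State

Define
$$f_t^*(c_t,\beta)=\mathbb E\Big[\prod_{j\le t}L_\beta(z_j)\,\Big|\,c_t\Big].$$
On a true prompt, $(c_N,\beta)$ has density $f_N^*$ with respect to the product of the null law of $c_N$ and $\pi$.

**Proposition D.1.** There is a random function $W$, constructed from the null prompt and always satisfying the hypotheses of Lemma A.3 with at most $H$ factors, such that
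$$\mathbb E\int\big|f_N^*(c_N,\beta)-\mathbb E[W(\beta)\mid c_N]\big|\,d\pi(\beta)=o(1).$$

*Proof.* **Step 1: one position.** Let $W_j^t(\beta)$ be the product of the weights in $U_j^t$. Define
$$\Omega_j^{t,\pm}=(1\pm\delta)^{|U_j^t|}\,W_j^t\,\mathbf 1\{U_j^t\text{ is admissible}\}.$$
Note that $(1\pm\delta)^H=1+o(1)$. Let $\mathcal B_j^t$ be the event that $U_{j-1}^t$ is not admissible or that $|R_{q_j}(\beta)|>\delta\varrho\sigma_j$.

Multiplying the weight of a record by $1\pm\delta$ changes the expected weight at position $j$ by $\pm\delta\,\mathbb E[w\mathbf 1_{\rm record}]$. Real records alone give
$$\mathbb E[w\mathbf 1_{\rm record}]\ge\mathbb E_Q[\tau(L_\beta-\varrho)]\ge\varrho\sigma_j.$$
So this change exceeds the bias whenever $|R_{q_j}(\beta)|\le\delta\varrho\sigma_j$. All weights lie in $[0,3B]$. Therefore
$$\pm\,\mathbb E\big[\Omega_{j-1}^{t,\pm}-\Omega_j^{t,\pm}L_\beta(z_j)\mid c_{j-1},U_j^t\big]\ge-CB\,\mathbb E\big[\Omega_j^{t,+}\mathbf 1_{\mathcal B_j^t}\mid c_{j-1},U_j^t\big]. \tag{11}$$

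**Step 2: capping.** Let $f_0=\hat f_0=1$. Define functions of $(c_t,\beta)$ by
$$\hat f_t=\mathbb E[f_{t-1}L_\beta(z_t)\mid c_t],\qquad f_t=\min\big\{\hat f_t,\ \mathbb E[\Omega_0^{t,+}\mid c_t]\big\}.$$
The Markov property gives $f_t\le f_t^*$ by induction. For $j\le t$ it also gives
$$\mathbb E[\hat f_j\,\Omega_j^{t,\pm}\mid c_t]=\mathbb E[f_{j-1}L_\beta(z_j)\,\Omega_j^{t,\pm}\mid c_t]. \tag{12}$$

**Step 3: error terms.** For $j\le t\le N$, we claim that
$$\mathcal E_{t,j}=\mathbb E\int f_{j-1}\,\Omega_j^{t,+}\,\mathbf 1_{\mathcal B_j^t}\,\Omega_t^{N,+}\,d\pi$$
is negligible. Bound $f_{j-1}$ by $\mathbb E[\Omega_0^{j-1,+}\mid c_{j-1}]$. By the Markov property at $j-1$, this conditional expectation can be replaced by $\Omega_0^{j-1,+}$ itself.

The product of the three factors $\Omega$ is either zero or at most $2W'$. Here $W'$ is the weight of a small subfamily for the intervals $(0,j-1]$, $(j-1,t]$ and $(t,N]$.

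Suppose that $X=0$, that $q_j$ is regular, and that $U_{j-1}^t$ is admissible. Then each of the two sets $\{\pm R_{q_j}>\delta\varrho\sigma_j\}$ has $W'\pi$-mass below $e^{-\ell}$. Otherwise Lemma A.3 would give a diffuse measure contradicting Lemma B.3.

These three conditions fail with negligible probability. For $X$ and admissibility this is Lemmas C.2 and C.1. For regularity it follows from Markov's inequality, since the conditional laws $q_jP_0$ average to $P_0$. Finally, $\int W'\,d\pi\le2(3B)^X$, and this bound has bounded second moment. Cauchy–Schwarz proves the claim.

**Step 4: capping removes little.** Use (12), the upper sign in (11), and $f_{j-1}\le\hat f_{j-1}$, successively for $j=t,\dots,1$. This gives
$$\hat f_t\le\mathbb E[\Omega_0^{t,+}\mid c_t]+CB\sum_{j\le t}\mathbb E\big[f_{j-1}\Omega_j^{t,+}\mathbf 1_{\mathcal B_j^t}\mid c_t\big].$$
So $\hat f_t-f_t$ is at most the second term. By the Markov property at $t$,
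$$\mathbb E\int(\hat f_t-f_t)\,\Omega_t^{N,+}\,d\pi\le CB\sum_{j\le t}\mathcal E_{t,j}, \tag{13}$$
which is negligible.

**Step 5: the lower bound.** In sweep $N$, (12) and the lower sign in (11) give
$$\mathbb E[f_j\Omega_j^{N,-}\mid c_N]\ge\mathbb E[f_{j-1}\Omega_{j-1}^{N,-}\mid c_N]-\mathbb E\big[\big(\hat f_j-f_j+CBf_{j-1}\mathbf 1_{\mathcal B_j^N}\big)\Omega_j^{N,+}\mid c_N\big].$$
Sum over $j$ and apply Step 3 and (13). We obtain
$$f_N^*\ge f_N\ge\mathbb E[\Omega_0^{N,-}\mid c_N]-\mathrm{err},$$
where $\mathrm{err}\ge0$ has negligible integral.

Apply Lemma C.2 to the single interval $(0,N]$. Let $W=W_0^N$ if $U_0^N$ is admissible and $X=0$, and let $W=1$ otherwise. The second case has negligible probability. So $f_N^*\ge(1-o(1))\mathbb E[W\mid c_N]$, up to an error with negligible integral. The left side has integral one. By Lemma A.3, the right side has integral $1+o(1)$. Their $L^1$ distance is therefore $o(1)$. ∎

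**Proof of Theorem 3.2.** Proposition D.1 and $\int W\,d\pi=1+o(1)$ give $\mathbb E|\int f_N^*\,d\pi-1|=o(1)$. This is part 1.

The output $\hat\beta$ is a function of $c_N$. Proposition D.1 and the Laplace bound in Lemma A.3 show that, on a true prompt,
$$\mathbb P\big(|\langle\hat\beta,\beta\rangle|>t/\sqrt d\big)\le Ce^{-ct^2/B}+o(1).$$
Taking $t=\sqrt{B\ell}$ proves part 2.

For part 3, regard the labeled query as example $N+1$. Run the model while hiding its label. In the very last update, compute the prediction and output a bit whose mean is the loss. This is a $(p,S)$-recurrent model, and part 1 applies to it after slightly decreasing $\varepsilon$. The expected loss is thus within $o(1)$ of its value on a null prompt. There the query label is independent of the prediction, so the loss is at least that of the best constant. ∎

**Proof of Proposition 3.3.** Let $k$ be the generative exponent. Put $h=\mathrm{He}_k/\sqrt{k!}$ and $\zeta(y)=\mathbb E[h(w)\mid y]$. For every unit vector $v$,
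$$\mathbb E_{P_\beta}\big[\zeta(y)h(\langle v,x\rangle)\big]=\|\zeta\|_2^2\,\langle v,\beta\rangle^k .$$
Approximate $\zeta$ in $L^2$ by a function $\bar\zeta$ with finitely many values, and $h$ by a bounded Lipschitz function $\bar h$. By Cauchy–Schwarz, this changes the expectation by an arbitrarily small constant, uniformly in $v$. By symmetrization and contraction, the empirical mean of $\bar\zeta(y)\bar h(\langle v,x\rangle)$ has expected uniform deviation $O(\sqrt{d/N})$.

Take $N$ to be a large multiple of $d$. Store each $\bar\zeta(y_j)$, and store each $x_j$ with coordinates clipped to $[-d,d]$ and rounded to multiples of $1/d$. This uses $O(d^2\log d)$ bits. With probability $1-o(1)$ it changes the empirical mean by $o(1)$, uniformly in $v$. Output a maximizer over $v$. ∎
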